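# The Dimension Cost of Reducing the Spectral Radius of a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral radius regularization seeks flat minima using gradients, Hessian-vector products, and directional third derivatives. We study how the number of these operations must grow with the number $n$ of weights. We assume that the sample losses have bounded, Lipschitz Hessians and that the loss satisfies a Polyak–Łojasiewicz inequality near its minimizers. We assume no bound on fourth derivatives. A point is called flat if it is $(\delta,\varepsilon)$-stationary, in Goldstein's sense, for the spectral radius along the set of minimizers.

For small $\delta$ and $\varepsilon$, every randomized algorithm needs $\Omega(n^{1/4-O(\varepsilon^2)})$ full-batch operations to find a flat point. With at least $n$ samples, it needs $\Omega(n^{1-O(\varepsilon^2)})$ single-sample operations. We also give an algorithm that uses $\tilde O(n^{1/4})$ and $\tilde O(n)$ operations, respectively, times polynomials in $1/\delta$ and $1/\varepsilon$. For fixed $\delta$ and $\varepsilon=(\log n)^{-1/2}$, both bounds are therefore tight up to logarithms.

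## 1 Introduction

An overparameterized model has many minimizers, and flat ones are often preferred to sharp ones. Sandler, Klabjan and Luo [2021] measure sharpness by the spectral radius $\rho(w)$ of the Hessian of the loss $f$, and they minimize
$$g(w)=f(w)+\mu\max\{0,\rho(w)-K\}.$$
Their method never forms the Hessian. It approximates the leading eigenvector with Hessian-vector products and then differentiates once more along that vector. Their convergence theorem assumes a smooth loss with a Lipschitz Hessian, and it gives no rate.

One might hope for a rate that is nearly independent of $n$. The spectral radius can be estimated to any fixed accuracy with $O(\log n)$ products. Moreover, Goldstein stationary points of a Lipschitz function can be found with a dimension-free number of gradients.

However, these two facts cannot be combined. The leading eigenvalue may have a large gradient while lying only about $n^{-1/2}$ above many eigenvalues that carry no useful information. We construct losses in which those eigenvalues begin to follow the leading one only after the descent direction has been found. An algorithm must then resolve the small gap to make any substantial progress.

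This paper proves the following, under Assumptions A1–A3 of Section 4.

- Finding a flat point requires $\Omega(n^{1/4-O(\varepsilon^2)})$ full-batch queries, even when the algorithm starts at a minimizer.
- With at least $n$ samples, it requires $\Omega(n^{1-O(\varepsilon^2)})$ single-sample queries. This is nearly the number needed to write down an entire sample Hessian.
- The same lower bounds hold for reaching $\|\nabla g\|\le\mu\varepsilon$, when $n^{-1/3}\le\mu\le1$ and $0\le K\le 1/4$.
- For finding flat points, the exponents $1/4$ and $1$ are attained.

Section 2 discusses earlier work. Section 3 defines the problem and gives the algorithm. Section 4 states the bounds and outlines the arguments. Complete proofs are in the appendices.

## 2 Related Work

Ahn, Jadbabaie and Sra [2024] defined flat minima by stationarity of a sharpness measure along the set of minimizers, and we adapt their definition. For the normalized trace of the Hessian, they found $(\varepsilon,\sqrt\varepsilon)$-flat minima, in their sense, with $O(\varepsilon^{-3})$ gradients under fourth-order smoothness. A bound on fourth derivatives also makes $g$ weakly convex. Davis and Drusvyatskiy [2019] showed that $O(\varepsilon^{-4})$ subgradients suffice for Lipschitz weakly convex functions, and Li and Pan [2026] proved a matching deterministic lower bound. These rates do not apply when only the Lipschitz constant of the Hessian is controlled.

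Zhang et al. [2020] gave dimension-free algorithms for the stationarity notion of Goldstein [1977]. Kornowski and Shamir [2022] showed that getting close to a point with a small subgradient is exponentially hard for Lipschitz functions. Both papers assume access to derivatives of the objective itself. Risteski and Li [2016] found that an error of about $n^{-1/2}$ is the threshold for convex optimization from inexact values at fixed accuracy. The same scale appears here, although our oracle is exact and returns derivatives.

Kuczyński and Woźniakowski [1992] analyzed randomized power and Lanczos iterations. Simchowitz, El Alaoui and Recht [2018] and Bakshi and Narayanan [2023] proved lower bounds for finding leading eigenvectors of one fixed matrix. At a fixed additive accuracy in the eigenvalue, that problem costs only $O(\log n)$ products.

The closest technique is that of Chewi et al. [2023], who reduced adaptive products to block Krylov data and compared spectra with matching moments. Lemma 4.3 uses both ideas. Its new feature is that it hides an eigenvector close to a *prescribed* vector, with a gap as small as the inverse square root of the dimension. Hiding information in a term that vanishes near the queries is standard; see Carmon et al. [2020].

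Our algorithm combines known tools: the rank-one sketch of Carmon et al. [2019], the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [2023], and randomized smoothing.

## 3 Problem and Algorithm

| Variable | Definition |
|---|---|
| $f=\frac1N\sum_{i=1}^N f_i$ | loss on $\mathbb R^n$ |
| $H(w)$, $H_i(w)$ | Hessians of $f$ and $f_i$ |
| $\rho(w)$ | spectral radius of $H(w)$ |
| $\nabla^3f(w)[v,v]$ | gradient of $v^TH(w)v$ with $v$ fixed |
| $\mathcal M$ | set of global minimizers of $f$ |
| $P(z)$ | orthogonal projector onto $\ker H(z)$ |

*Table 1: Notation. Norms of matrices and derivatives are operator norms unless marked otherwise.*

A *query* $(i,w,v)$ returns
$$f_i(w),\qquad \nabla f_i(w),\qquad H_i(w)v,\qquad \nabla^3f_i(w)[v,v].$$
The last two are the outputs of the operator $\mathcal R$ of Pearlmutter [1994] and the operator $\mathcal R^2$ of Sandler et al. The case $N=1$ models full-batch access. Algorithms may be adaptive and randomized, reuse samples, and use unlimited memory.

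At a minimizer $z$, the kernel of $H(z)$ plays the role of the tangent space of $\mathcal M$. Let $\mathcal D(z)$ be the set of vectors $P(z)\nabla^3f(z)[v,v]$, where $v$ is a leading unit eigenvector of $H(z)$. Put
$$\mathcal D_\delta(w)=\operatorname{conv}\bigcup_{z\in\mathcal M,\ \|z-w\|\le\delta}\mathcal D(z).$$
We call $w$ **$(\delta,\varepsilon)$-flat** if $\mathcal D_\delta(w)$ contains a vector of norm at most $\varepsilon$.

### 3.1 Algorithm

Algorithm 1 takes short steps that reduce the sharpness and periodically returns to $\mathcal M$. The return map $\hat\Phi$ and the gradient estimate are defined in Section 3.2. Each call uses fresh randomness.

> **Algorithm 1.** Parameters $r,\nu,T,L$; starting point $a_1\in\mathcal M$.
>
> For $l=1,\dots,L$:
> 1. Set $w=a_l$ and $\Delta=0$.
> 2. Repeat $T$ times:
>    - Draw $u$ uniformly from $[0,1]$ and $\xi$ uniformly from the unit ball.
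>    - Compute a gradient estimate $p$ at $w+u\Delta+\nu\xi$.
>    - Set $w\leftarrow w+\Delta$.
>    - Replace $\Delta$ by the projection of $\Delta-rT^{-3/2}p$ onto the ball of radius $r/T$.
> 3. Set $a_{l+1}=\hat\Phi(w)$.
>
> Return $a_l$ for a uniformly random $l\in\{1,\dots,L\}$.

### 3.2 Gradients of the Smoothed Spectral Radius

For a symmetric matrix $A$ and $\xi$ uniform on the unit sphere, let
$$\operatorname{smax}_\beta(A)=\beta^{-1}\,\mathbb E\log(\xi^Te^{\beta A}\xi),\qquad v=\frac{e^{\beta A/2}\xi}{\|e^{\beta A/2}\xi\|}.$$
Carmon et al. [2019, Lemma 1 and the proof of Proposition 1] proved that
$$\nabla\operatorname{smax}_\beta(A)=\mathbb E\,vv^T,\qquad 0\le\lambda_{\max}(A)-\operatorname{smax}_\beta(A)\le\frac{\log(4n)}\beta. \tag{1}$$

Draw batches $\mathcal B_0,\dots,\mathcal B_t$ of size $b$ with replacement, or use all samples if $N\le b$. Write $f_{\mathcal B}$ and $H_{\mathcal B}$ for batch averages. Starting from $\hat w_0=w$, set
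$$\hat w_{j+1}=\hat w_j-\nabla f_{\mathcal B_j}(\hat w_j),\qquad \hat\Phi(w)=\hat w_t.$$
The gradient estimate is
$$p=D\hat\Phi(w)^T\,\nabla^3f_{\mathcal B_t}(\hat w_t)[\tilde v,\tilde v], \tag{2}$$
where $\tilde v$ is a unit vector approximating $v$ for $A=H_{\mathcal B_t}(\hat w_t)$. The Jacobian is applied using $t$ batch Hessian-vector products.

## 4 Complexity Analysis

Fix $\alpha\in(0,1)$. We use the following assumptions.

**A1** Each $f_i$ is $C^3$, with $\|\nabla^2f_i\|\le1$ and $\|\nabla^3f_i\|\le1$ everywhere.

**A2** If $\operatorname{dist}(w,\mathcal M)\le\alpha$, then $\|\nabla f(w)\|^2\ge2\alpha(f(w)-\min f)$.

**A3** We have $\|\nabla f_i\|\le1$ on $\mathcal M$, and the algorithm is given a point of $\mathcal M$.

### 4.1 Lower Bound

Let $d=\lfloor n/2\rfloor$ and write $w=(x,y)\in\mathbb R^{n-d}\times\mathbb R^d$. Fix the following $C^\infty$ functions.

- $\sigma$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. Put $\chi=1-\sigma$.
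- $\psi(t)=t$ on $[-2,2]$, with $0\le\psi'\le1$ everywhere and $\psi'=0$ outside $[-3,3]$.
- $V(x)$ is a fixed function of $\|x\|$. It equals $(\|x\|-1)^2$ for $\|x\|\ge1/2$, is positive elsewhere, and is constant near $0$.

Given $\eta\in(0,1)$ and a set $S\subset\{1,\dots,d\}$ of size $k$, define
$$a_t(x)=\sigma\Big(\frac8k\sum_{j\in S}\sigma(x_j/t)\Big),\qquad E(x,y)=\frac\eta2\sum_{j=1}^d\psi(x_j/\eta)\,y_j^2\,\chi(y_j^2/\eta^2),$$
$$B_S(x,y)=\frac{\|y\|^2}2\,\chi(\|x\|^2/4)\int_\eta^1\big(a_t(x)-a_t(-x)\big)\,\chi(\|y\|^2/t^2)\,dt.$$
For symmetric $d\times d$ matrices $M_i$ with average $M$, the sample losses are
$$f_i(x,y)=\kappa_1V(x)+\tfrac14\|y\|^2+\kappa\big(\tfrac12y^TM_iy-E(x,y)-B_S(x,y)\big). \tag{3}$$

The term $E$ does not depend on $S$. If the leading eigenvector of $M$ is concentrated on $S$, then $E$ makes the indicator vector $1_S$ a descent direction for $\rho$. This effect ends once the coordinates in $S$ exceed a few multiples of $\eta$. The term $B_S$ then takes over.

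**Lemma 4.1.** *There are absolute constants $\kappa_1,\kappa>0$ and $R\ge4$ such that, if all $\|M_i\|\le4$, the losses (3) are $C^\infty$ and satisfy A1–A3 for $\alpha\le\kappa_1^2$. Moreover, $\mathcal M=\{(x,0):\|x\|=1\}$, and $\|\nabla f(w)\|\ge3$ for $\|w\|>R$.*

The main point is that each coordinate contributes to the third derivative of $B_S$ on only one dyadic range of $t$.

Call $w$ **blind** if $\|w\|>R$, or if fewer than $k/16$ indices $j\in S$ satisfy $x_j^2+y_j^2\ge\eta^2$. Let $s\in\mathbb R^d$ have entries $\pm k^{-1/2}$ on $S$ and zero elsewhere.

**Lemma 4.2.** *There are absolute constants $C_0,c_0>0$ with the following property. Suppose that all $\|M_i\|\le4$, that $\lambda_1(M)-\lambda_2(M)\ge C_0\eta$, that $M$ has a leading unit eigenvector within $1/3$ of $s$, and that $k\eta\le c_0n^{-1/3}$. Let $\delta\le1/100$ and $\varepsilon\le\kappa/(30\sqrt k)$. Then $B_S$ vanishes near every blind point $w$, and:*

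*(a) $w$ is not $(\delta,\varepsilon)$-flat;*

*(b) $\rho(w)>\min_{\mathcal M}\rho+\varepsilon$;*

*(c) $g$ is differentiable at $w$ and $\|\nabla g(w)\|>\mu\varepsilon$, for all $\mu\in[n^{-1/3},1]$ and $K\in[0,1/4]$.*

Either half of the coordinates in $S$ are small, or a quarter are large and have a common sign. The term $E$ supplies the slope in the first case, and $B_S$ supplies it in the second.

Next, we hide $s$ in the matrices. Let $s$ be any random unit vector with $\mathbb E\,ss^T=I/d$.

**Lemma 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $Cd^{-1/2}\le\gamma\le c$. Suppose that $m\le c\gamma^{-1/2}$, or that $N\ge d$ and $m\le c\gamma^{-2}$. Then there are a null law for $(M_1,\dots,M_N)$, not depending on $s$, and a planted law for each $s$, such that:*

*(a) Under the planted law, with probability at least $0.99$, all $\|M_i\|\le4$, $\lambda_1(M)-\lambda_2(M)\ge\gamma/2$, and $M$ has a leading unit eigenvector within $1/3$ of $s$.*

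*(b) For any deterministic procedure making $m$ adaptive products $M_iv$, the total variation distance between its two transcript laws, averaged over $s$, is at most $1/20$.*

For the full-batch case, we move most of the spectral mass of $s$ to a new leading eigenvalue while preserving its low moments. The remaining difference is a small translation of independent Wishart matrices. For the other case, sample noise hides a rank-one perturbation.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $\alpha\le c$, $0<\varepsilon\le c$, and $0<\delta\le1/100$. Suppose a randomized algorithm makes at most $q$ queries, where*
$$q\le c\,n^{1/4-C\varepsilon^2},\qquad\text{or}\qquad N\ge n\ \text{ and }\ q\le c\,n^{1-C\varepsilon^2}.$$
*Then there is a $C^\infty$ instance satisfying A1–A3 on which, with probability at least $3/4$, conclusions (a)–(c) of Lemma 4.2 hold at every point that the algorithm queries or returns.*

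Under the null law, the algorithm's points are independent of $S$, so they are likely to be blind. Lemma 4.3 transfers this to the planted law.

### 4.2 Upper Bound

Here, constants may depend on $\alpha$. Let $\Phi(w)$ be the limit of gradient descent on $f$ from $w$ with unit steps, and put $G=\rho\circ\Phi$. For a function $h$, let $h^\nu(w)$ be its average over the ball of radius $\nu$ about $w$.

**Lemma 4.4.** *Under A1–A2, there are $r_0,C>0$ such that $G$ is defined and locally $C$-Lipschitz on $U=\{w:\operatorname{dist}(w,\mathcal M)<r_0\}$. If $\nu\le r<r_0/3$ and $\operatorname{dist}(w,\mathcal M)\le2r$, then $\nabla G^\nu(w)$ is within $Cr$ of $\mathcal D_{Cr}(w)$.*

This holds because the Jacobian of many gradient steps is close to $P$.

**Lemma 4.5.** *Assume A1–A3, and let $\eta>0$ be sufficiently small. The parameters $t,b,\beta$ can be chosen so that, for some $C^1$ function $F$ and all $w\in U$,*
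$$|F(w)-G(w)|\le\eta,\qquad\|\mathbb E\,p-\nabla F(w)\|\le C\eta,\qquad\mathbb E\|p\|^2\le C.$$
*Also, $\|\hat\Phi(w)-\Phi(w)\|\le\eta$ with probability at least $1-\eta$. Computing $p$ or $\hat\Phi(w)$ takes $\tilde O(\min\{N^{3/4}\eta^{-1/2},\eta^{-2}\})$ queries.*

Averaging over a ball turns a uniform error $\eta$ into a gradient error of at most $\sqrt n\,\eta/\nu$. Thus, an accuracy proportional to $n^{-1/2}$ is enough.

**Theorem 4.2.** *Assume A1–A3. Let $\delta,\varepsilon\in(0,1)$ and $\bar\delta=\min\{\delta,\varepsilon\}$. With suitable parameters, Algorithm 1 returns a $(\delta,\varepsilon)$-flat point with probability at least $3/4$, using*
$$\tilde O\Big(\min\big\{N^{3/4}n^{1/4}\,\bar\delta^{-3/2}\varepsilon^{-4},\ \ n\,\bar\delta^{-3}\varepsilon^{-7}\big\}\Big)$$
*queries. The notation hides dependence on $\alpha$ and powers of $\log(n/\bar\delta)$.*

Now fix a small $\alpha$, and take $\delta=1/100$ and $\varepsilon=(\log n)^{-1/2}$. Then $n^{-C\varepsilon^2}$ is constant. The two theorems give query complexity $\tilde\Theta(n^{1/4})$ for $N=1$ and $\tilde\Theta(n)$ for $N\ge n$.

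## 5 Conclusion

A Lipschitz Hessian does not permit a dimension-free convergence rate for spectral radius regularization. The obstruction applies to every eigensolver, step size, and variance reduction scheme built from the queries of Section 3. For finding flat points, the best exponents of $n$ that hold at every accuracy are $1/4$ with full batches and $1$ with single samples.

Some gaps remain. At fixed $\varepsilon$, the upper and lower exponents differ by $O(\varepsilon^2)$, and we have no matching lower bound for intermediate $N$. For the criterion $\|\nabla g\|\le\mu\varepsilon$, we prove only the lower bound. We make no claim about Goldstein stationarity of $g$ in the ambient space. Finally, the hard losses are synthetic and their fourth derivatives grow with $n$. Methods that use stronger smoothness or the architecture of a network are not excluded.

## Appendix A: Lower Bound Proofs

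All constants in this appendix are absolute.

### A.1 Regularity (Lemma 4.1)

The function $E$ is a sum, over disjoint pairs of variables, of terms $\eta^3e(x_j/\eta,y_j/\eta)$. Here $e$ is fixed and has bounded derivatives. Hence $\|\nabla^2E\|\le C\eta$ and $\|\nabla^3E\|\le C$.

For $B_S$, put $c_t(y)=\|y\|^2\chi(\|y\|^2/t^2)$. Then $\|\nabla^pc_t\|\le Ct^{2-p}$ for $0\le p\le3$. Also, $\nabla^3c_t(y)=0$ unless $\|y\|/\sqrt2\le t\le\|y\|$.

Let $\omega(t)$ be the fraction of $j\in S$ with $t\le x_j\le2t$. The chain rule gives
$$\|\nabla^pa_t(x)\|\le C\omega(t)t^{-p}\quad(p=1,2,3),\qquad\text{and}\qquad\int_0^\infty\omega(t)\frac{dt}t\le\log2.$$
The third derivative of $\int_\eta^1a_tc_t\,dt$ therefore has norm at most
$$C\int_\eta^1\Big(\omega(t)+\mathbf 1\{\|y\|/\sqrt2\le t\le\|y\|\}\Big)\frac{dt}t\le C.$$
Its derivatives of order $p\le2$ are bounded by $C\int_0^1t^{2-p}dt$. Replacing $x$ by $-x$ and multiplying by the cutoff in $x$ preserve these bounds.

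Thus $Q_i=\frac12y^TM_iy-E-B_S$ has bounded second and third derivatives. Both $Q_i$ and $\nabla Q_i$ vanish at $y=0$, so
$$|Q_i|\le C\|y\|^2,\qquad\|\nabla Q_i\|\le C\|y\|.$$
Choose $\kappa_1$ so that the second and third derivatives of $\kappa_1V$ have norm at most $1/8$. Then choose $\kappa\le1/64$ sufficiently small. Assumption A1 holds, and $f_i\ge\kappa_1V+\|y\|^2/8$. All the $f_i$ have minimum zero, attained exactly on the stated sphere. This gives A3, with a fixed starting point on the sphere.

If $\|x\|\ge1/2$, then
$$\|\nabla f(w)\|\ge(2\kappa_1-C\kappa)\operatorname{dist}(w,\mathcal M)\ge\kappa_1\operatorname{dist}(w,\mathcal M).$$
Since $f\le\operatorname{dist}(\cdot,\mathcal M)^2/2$, Assumption A2 follows. If $\|x\|<1/2$, then $\|\nabla f\|\ge\|y\|/4$. These two gradient bounds give $R$. ∎

The same estimates show that $\nabla f_i$ grows at most linearly and that $\langle w,\nabla f_i(w)\rangle\ge\kappa_1\|w\|^2-C(1+\|w\|)$. The instances therefore also meet the moment and horizon assumptions of Sandler et al.

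### A.2 Blind Points (Lemma 4.2)

The support of $B_S$ lies in $\{\|x\|^2\le8,\ \|y\|^2\le2\}$, which is inside the ball of radius $R$. Near a blind point in that ball, fewer than $k/16$ indices of $S$ have $|x_j|\ge\eta$. There, $a_t(\pm x)=0$ for all $t\ge\eta$. Hence $B_S$ vanishes near every blind point.

By the Davis–Kahan theorem, we can choose $C_0$ so that each $O(\eta)$ perturbation below keeps the leading eigenvalue simple and moves its eigenvector by at most $1/15$. Any vector $v$ within $1/3+1/15=0.4$ of $s$ satisfies
$$\sum_{j\in S'}v_j^2\ge(2^{-1/2}-0.4)^2\ge0.09\qquad\text{for }S'\subset S,\ |S'|\ge k/2. \tag{4}$$

**Proof of (a).** For $\|x\|<2$, the Hessian at $(x,0)$ is block diagonal. Its blocks are $\kappa_1\nabla^2V(x)$ and
$$\tfrac12I+\kappa\big(M-\eta\operatorname{diag}(\psi(x_j/\eta))-\Gamma(x)I\big), \tag{5}$$
where
$$\Gamma(x)=\Gamma_+(x)-\Gamma_+(-x),\qquad\Gamma_+(x)=\int_\eta^1a_t(x)\,dt.$$
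The eigenvalues of (5) are at least $3/8$. At $z=(x,0)\in\mathcal M$, the leading eigenvector is therefore $(0,v)$, with $v$ satisfying (4). Also, $\ker H(z)=x^\perp\times\{0\}$. Differentiating (5), we see that the only element of $\mathcal D(z)$ is
$$\big(-\kappa(I-xx^T)\pi,\ 0\big),\qquad\pi=\sum_{j=1}^dv_j^2\,\psi'(x_j/\eta)\,e_j+\nabla\Gamma_+(x)+\nabla\Gamma_+(-x).$$
All three terms of $\pi$ have nonnegative entries.

We claim that $\langle\pi,1_S\rangle\ge0.09$. If at least half of the indices in $S$ have $|x_j|\le2\eta$, this follows from (4). Otherwise, $a_\eta(x)=1$ or $a_\eta(-x)=1$. The two cases are symmetric, so assume the first. Since $\sigma'$ is supported in $[1,2]$,
$$0\le-\partial_ta_t(x)\le2\langle\nabla a_t(x),1_S\rangle.$$
Moreover, $a_1(x)=0$ because $\|x\|=1$. Integrating gives $\langle\nabla\Gamma_+(x),1_S\rangle\ge1/2$, which proves the claim.

Now suppose $z$ is within $\delta$ of a blind point $w$. In particular, $\|w\|\le R$. If $a_t(x)>0$ or $a_t(-x)>0$, then more than $k/8$ indices of $S$ have $|x_j|>t$. For more than $k/16$ of them, the corresponding coordinate of $w$ has magnitude less than $\eta$. Hence $t\le\eta+4\delta/\sqrt k$.

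We also have $\langle\nabla a_t(x),x\rangle=-t\,\partial_ta_t(x)$, and $-\partial_ta_t$ has integral at most one. Both $\langle\nabla\Gamma_+(x),x\rangle$ and $\langle\nabla\Gamma_+(-x),-x\rangle$ therefore lie in $[0,\eta+4\delta/\sqrt k]$. The first term of $\pi$ contributes at most $3\eta$ to $|\langle\pi,x\rangle|$. Since $|\langle x,1_S\rangle|\le\sqrt k$,
$$\langle(I-xx^T)\pi,1_S\rangle\ge0.09-4\eta\sqrt k-4\delta\ge0.04.$$
This inequality is preserved under convex combinations. Every vector in $\mathcal D_\delta(w)$ thus has norm at least $0.04\kappa/\sqrt k>\varepsilon$.

**Proof of (b).** At a blind point,
$$H(w)=\operatorname{diag}\big(\kappa_1\nabla^2V,\ \tfrac12I+\kappa M\big)-\kappa\nabla^2E. \tag{6}$$
Thus $\rho(w)\ge\frac12+\kappa\lambda_1(M)-C\eta$. At $x=1_S/\sqrt k$, we have $\Gamma(x)\ge1/(2\sqrt k)-\eta$. By (5),
$$\rho(w)-\min_{\mathcal M}\rho\ge\frac\kappa{2\sqrt k}-C\eta>\varepsilon.$$

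**Proof of (c).** By (6), $\rho(w)>1/4$ is a simple eigenvalue that strictly dominates the others in magnitude. Hence $g$ is differentiable at $w$. If $\|w\|>R$, then $\|\nabla g(w)\|\ge3-\mu\ge2$.

Otherwise, write the leading eigenvector as $(v',v)$. The vector $v$ satisfies (4), and the first block of the eigenvalue equation gives $\|v'\|\le C\eta$. Let $S'$ consist of the $j\in S$ with $x_j^2+y_j^2<\eta^2$. For these indices, the $j$th term of $E$ equals $x_jy_j^2/2$ near $w$, and $|\partial_jV|\le C|x_j|$. Consequently,
$$|\partial_{x_j}f|\le C\eta,\qquad\partial_{x_j}\rho\le-\kappa v_j^2+C\eta^2.$$
Summing over $S'$ gives
$$\sum_{j\in S'}\partial_{x_j}g\le-0.09\mu\kappa+Ck\eta\le-0.04\mu\kappa$$
when $c_0$ is small. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Hiding the Eigenvector with Full Batches (Lemma 4.3)

In this case all $M_i$ equal $M$. Set $J=\lfloor(10^4\gamma)^{-1/2}\rfloor$. By choosing the constants in the lemma, we may assume that $4m\le J$ and that $J^2/\sqrt d$ is below any desired absolute constant.

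**The two laws.** Let $\lambda_j=\cos(j\pi/J)$ for $0\le j\le J$, and let $\lambda_*=1+\gamma$. Let $\ell_j$ be the value at $\lambda_*$ of the $j$th Lagrange polynomial for these nodes. Then
$$\lambda_*^r=\sum_{j=0}^J\ell_j\lambda_j^r\qquad(0\le r\le J). \tag{7}$$
The barycentric weights of the nodes are $(-1)^j$, halved at the endpoints. Since $1-\lambda_j\ge2j^2/J^2$,
$$|\ell_j/\ell_0|\le\frac{2\gamma}{1-\lambda_j}\le10^{-4}j^{-2}\qquad(j\ge1).$$
As $\sum_j\ell_j=1$, we obtain $|\ell_0-1|\le10^{-3}$ and $|\ell_j|\le2\cdot10^{-4}j^{-2}$ for $j\ge1$.

Choose multiplicities
$$d_j=\lceil10^{-3}d\,(j^{-2}+J^{-1})\rceil\quad(j\ge1),\qquad d_0=d-\sum_{j\ge1}d_j\ge0.99d.$$
The *null pair* $(D,\zeta_0)$ consists of the diagonal matrix with these eigenvalues and multiplicities, and a standard Gaussian vector. Let $X_j$ be the squared norm of $\zeta_0$ in the $j$th eigenspace. By Chebyshev's inequality, the event
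$$\mathcal E=\{|X_j-d_j|\le d_j/100\text{ for all }j\}$$
has probability at least $1-CJ^2/d$.

On $\mathcal E$, define the *planted pair* as follows. Replace one copy of $\lambda_0$ by $\lambda_*$. Give $\zeta_0$ squared norm $0.95d$ in the new eigenspace and $X_j-0.95d\,\ell_j$ in the eigenspace of $\lambda_j$. The bounds on $\ell_j$ show that these numbers are positive. Off $\mathcal E$, use the null pair.

Given either pair, let $M=ODO^T$, where $O$ is uniform among orthogonal matrices with $O\zeta_0=\|\zeta_0\|s$. In the null case, $O^Ts$ is uniform on the sphere. Hence $O$ is Haar distributed, and the law of $M$ does not depend on $s$. In the planted case, on $\mathcal E$, the gap is $\gamma$ and the leading eigenvector $e$ satisfies
$$\langle e,s\rangle^2=\frac{0.95d}{\sum_jX_j}\ge0.9.$$
This proves (a).

**Reduction to Krylov data.** We prove the version of the simulation of Chewi et al. [2023] that we need. Let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussian vectors, and put
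$$\mathcal G=\big(\zeta_a^TD^r\zeta_b:\ 0\le a,b\le m,\ 0\le r\le2m\big).$$
We generate the transcript from $\mathcal G$ by a randomized rule that is the same for both pairs.

Reveal $O$ gradually, keeping orthonormal lists $(u_l)$ and $(u'_l)$ with $Ou_l=u'_l$. They start with $\zeta_0/\|\zeta_0\|$ and $s$. Conditionally on the lists, $O$ is uniform among orthogonal matrices that match them. Handle the $t$th query $v$ as follows.

1. If $v$ has a nonzero component orthogonal to the $u'_l$, append its normalization to that list. Append to $(u_l)$ the normalized component of $\zeta_t$ orthogonal to the $u_l$. Now $O^Tv$ is a known combination of the $u_l$.
2. If $DO^Tv$ has a nonzero component orthogonal to the $u_l$, append its normalization to that list. Append to $(u'_l)$ a fresh uniform unit vector orthogonal to the $u'_l$.
3. Return $\sum_l\langle u_l,DO^Tv\rangle u'_l$.

Each extension has the correct conditional law. By induction, after $t$ queries each $u_l$ is a combination of the vectors $D^r\zeta_a$ with $r,a\le t$. Its coefficients, and all the inner products used, are computed from $\mathcal G$ and the auxiliary randomness. It therefore suffices to compare the two laws of $\mathcal G$.

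**Comparing the data.** Condition on $(X_j)$ in $\mathcal E$. In the eigenspace of $\lambda_j$, choose an orthonormal basis whose first vector is parallel to the component of $\zeta_0$. Let $h_j\in\mathbb R^m$ contain the coordinates of $\zeta_1,\dots,\zeta_m$ along this vector. Define $h_*$ likewise in the planted case. The data have three parts.

1. The moments $\zeta_0^TD^r\zeta_0$ agree for all $r\le J$, by (7).
2. The entries $\zeta_0^TD^r\zeta_b$ with $b\ge1$ are linear in the vectors $h$. They are centered Gaussians with covariances $\mathbf 1\{b=b'\}\,\zeta_0^TD^{r+r'}\zeta_0$. Since $r+r'\le4m\le J$, their laws agree.
3. The remaining entries form the matrices $\sum_j\lambda_j^r(W_j+\Delta_j)$. Here the $W_j$ are independent standard $m\times m$ Wishart matrices, with $n_0=d_0-2$ and $n_j=d_j-1$ degrees of freedom.

In the null case, $\Delta_j=h_jh_j^T$, with one more independent Gaussian outer product added for $j=0$. In the planted case, (7) gives $\Delta_j=h_jh_j^T+\ell_jh_*h_*^T$. In both cases, $(W_j)$ is independent of the pair consisting of part 2 and $(\Delta_j)$. Also, $\mathbb E\|\Delta_j\|_F^2\le Cm^2$. Deleting the $\Delta_j$ makes the two laws identical, so it remains to bound the effect of this deletion.

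The density of $W_j$ is proportional to $\det(W)^{(n_j-m-1)/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. Since $n_j\ge10^{-3}d/J-2\ge2m+10$, its square root extends by zero to a $C^2$ function. Differentiating the log density twice shows that the Fisher information for translation along a fixed $\Delta_j$ is
$$\mathcal I_j=\frac{n_j-m-1}2\,\mathbb E\operatorname{tr}(W_j^{-1}\Delta_jW_j^{-1}\Delta_j)\le\frac{C\|\Delta_j\|_F^2}{n_j}.$$
Here we used $\mathbb E\|W_j^{-1}\|^2\le C/n_j^2$. This follows from Halko et al. [2011, Proposition 10.4]: an $m\times n_j$ standard Gaussian matrix $Z$ satisfies
$$\Pr\Big(\|Z^\dagger\|\ge\frac{e\sqrt{n_j}}{n_j-m+1}\,t\Big)\le t^{-(n_j-m)}\qquad(t\ge1).$$

Let $\varphi$ be the joint density of the $W_j$. Fisher information adds over independent factors, so for fixed $\Delta=(\Delta_j)$,
$$\mathrm{TV}(W+\Delta,W)\le\big\|\sqrt{\varphi(\cdot-\Delta)}-\sqrt\varphi\big\|_2\le\|\partial_\Delta\sqrt\varphi\|_2=\frac12\Big(\sum_j\mathcal I_j\Big)^{1/2}.$$
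The expectation over $\Delta$ is at most $C(m^2J^2/d)^{1/2}\le CJ^2/\sqrt d$. Applying this to both laws proves (b). ∎

### A.4 Hiding the Eigenvector with Single Samples (Lemma 4.3)

Let $\Xi_1,\dots,\Xi_d$ be independent symmetric Gaussian matrices, with variance $1/d$ off the diagonal and $2/d$ on it. Under the null law, assign them cyclically to $M_1,\dots,M_N$. Under the planted law, add $\gamma ss^T$ to each.

The average noise has the law of $\Xi_1$ multiplied by a number at most $\sqrt{2/d}$. We use the standard bound $\Pr(\|\Xi_1\|>3)\le2e^{-cd}$. With probability at least $0.99$, all $\|\Xi_a\|\le3$ and the average noise has norm at most $3\sqrt{2/d}\le\gamma/100$. Weyl's inequality and the Davis–Kahan theorem give (a).

We may assume that each query $v$ is a unit vector orthogonal to the earlier queries to the same $\Xi_a$. Let $\Pi$ project onto the orthogonal complement of those earlier queries. By symmetry, $(I-\Pi)M_iv$ is already known. Given the past, $\Pi M_iv$ is Gaussian with covariance $(\Pi+vv^T)/d$. Its mean is zero under the null law and $\gamma\langle s,v\rangle\Pi s$ under the planted law.

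The chain rule for relative entropy gives
$$\mathrm{KL}(\text{null}\,\|\,\text{planted}_s)\le\frac{d\gamma^2}2\sum_{t=1}^m\mathbb E_{\rm null}\langle s,v_t\rangle^2.$$
Null queries do not depend on $s$, so the average over $s$ is at most $m\gamma^2/2$. Pinsker's and Jensen's inequalities prove (b). ∎

### A.5 Proof of Theorem 4.1

For a sufficiently large constant $C_1\ge2^8R$, set
$$k=\min\Big\{\Big\lfloor\frac{\kappa^2}{900\varepsilon^2}\Big\rfloor,\ 64\lceil\log d\rceil\Big\},\qquad\eta=C_1d^{-1/2+8/k},\qquad\gamma=2C_0\eta.$$
For small $\varepsilon$ we have $k\ge64$, so $k\eta=O(d^{-3/8}\log d)$. For large $n$, the conditions on $k,\eta,\varepsilon,\gamma$ in Lemmas 4.2 and 4.3 hold. Furthermore,
$$\gamma^{-1/2}=\Omega(n^{1/4-C\varepsilon^2}),\qquad\gamma^{-2}=\Omega(n^{1-C\varepsilon^2}).$$
We can therefore apply Lemma 4.3 with $m=2q$, and we may assume $q+1\le d/20$.

Choose $S$ and the signs of $s$ uniformly, so that $\mathbb E\,ss^T=I/d$. A fixed point of norm at most $R$ has at most $R^2/\eta^2$ indices with $x_j^2+y_j^2\ge\eta^2$. A union bound over subsets of the $k$ sampled indices shows that it fails to be blind with probability at most
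$$2^k\Big(\frac{R^2}{\eta^2d}\Big)^{k/16}\le\frac1d.$$

Fix the algorithm's random bits, and let $\tilde f_i$ be (3) with $B_S$ deleted. A query to $\tilde f_i$ at $(x,y)$ in direction $(v',v)$ can be answered from the two products $M_iy$ and $M_iv$, without knowing $S$.

Run the algorithm on $\tilde f$. Under the null law, its queries and output are independent of $S$. They are all blind with probability at least $0.95$. By Lemma 4.3(b), the probability under the planted law is at least $0.9$. On this event, the run on $f$ is identical by induction, since $B_S$ vanishes near each query.

With probability at least $0.89$, the conclusions of Lemma 4.3(a) hold as well. Averaging over the random bits, we find fixed $S$ and matrices satisfying those conclusions for which all points are blind with probability at least $3/4$. Lemmas 4.1 and 4.2 complete the proof. ∎

## Appendix B: Upper Bound Proofs

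Constants in this appendix may depend on $\alpha$. We use the following bound, obtained by expanding the product:
$$\|A\|\le1\quad\Longrightarrow\quad\|A_t\cdots A_1-A^t\|\le\exp\Big(\sum_j\|A_j-A\|\Big)-1. \tag{8}$$
We also use the identity $\nabla h^\nu(w)=(n/\nu)\,\mathbb E[h(w+\nu\xi)\xi]$, with $\xi$ uniform on the sphere. Since $\mathbb E|\langle\xi,u\rangle|\le n^{-1/2}$ for unit $u$,
$$\|\nabla h^\nu(w)\|\le\frac{\sqrt n}\nu\sup_{\|w'-w\|\le\nu}|h(w')|. \tag{9}$$

### B.1 Returning to the Minimizers (Lemma 4.4)

Let $w_j=\Phi_j(w)$ be the exact gradient descent iterates. Put $\theta=\sqrt{1-\alpha}$ and $D_w=\operatorname{dist}(w,\mathcal M)$. While A2 applies, each step multiplies $f-\min f$ by at most $\theta^2$. Hence
$$\|w_{j+1}-w_j\|\le\sqrt{2(f(w_j)-\min f)}\le\theta^jD_w.$$
For small $r_0$, induction shows that A2 applies at every step. The iterates converge to $z=\Phi(w)\in\mathcal M$, and $\|w_j-z\|\le C\theta^jD_w$.

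Since $0\preceq H(z)\preceq I$, inequality (8) gives
$$\|D\Phi_t(w)-(I-H(z))^t\|\le CD_w,\qquad\text{and}\qquad(I-H(z))^t\to P(z). \tag{10}$$
The functions $G_t=\lambda_{\max}\circ H\circ\Phi_t$ are thus locally $C$-Lipschitz and converge uniformly to $G$ on $U$.

For almost every $w'$ in the ball of radius $\nu$ about $w$, all the $G_t$ are differentiable. If $v_t$ is a leading unit eigenvector of $H(\Phi_t(w'))$, then $v_t^TH(\Phi_t(\cdot))v_t$ touches $G_t$ from below at $w'$. Therefore
$$\nabla G_t(w')=D\Phi_t(w')^T\,\nabla^3f(\Phi_t(w'))[v_t,v_t].$$
Every limit point of $(v_t)$ is a leading eigenvector at $\Phi(w')$, and $\|\Phi(w')-w\|\le Cr$. By (10) and continuity of $\nabla^3f$,
$$\limsup_{t\to\infty}\operatorname{dist}\big(\nabla G_t(w'),\mathcal D_{Cr}(w)\big)\le Cr.$$
Average over $w'$. Convexity of the distance and the reverse Fatou lemma give the same bound for $\nabla G_t^\nu(w)$. By (9), these vectors converge to $\nabla G^\nu(w)$. ∎

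### B.2 The Gradient Estimate (Lemma 4.5)

Take
$$t=\lceil C\log(1/\eta)\rceil,\quad\tau=c\eta/t^2,\quad b=\lceil C\tau^{-2}(t+\log(n/\tau))\rceil,\quad\beta=4\log(4n)/\eta.$$
Define
$$F(w)=\mathbb E\operatorname{smax}_\beta\big(H_{\mathcal B_t}(\hat\Phi(w))\big).$$
This is a finite average of $C^1$ functions. By (1), formula (2) with $\tilde v=v$ is unbiased for $\nabla F$.

**Accuracy.** Fix $w\in U$, with exact iterates $w_j$ and limit $z$. The sample gradients at these points are bounded by A1 and A3. The matrix Hoeffding inequality [Tropp, 2012] bounds the probability of a deviation $\tau$ in an average of $b$ independent bounded vectors or symmetric matrices by $Cn\,e^{-cb\tau^2}$. Except with probability $4^{-t}\tau$, we therefore have, for all $j\le t$,
$$\|\nabla f_{\mathcal B_j}(w_j)-\nabla f(w_j)\|\le\tau,\qquad\|H_{\mathcal B_j}(z)-H(z)\|\le\tau.$$
On this event, $e_j=\|\hat w_j-w_j\|$ satisfies
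$$e_{j+1}\le(1+\tau+C\theta^j+e_j)\,e_j+\tau.$$
As long as $e_j\le1/t$, the product of the multiplying factors is bounded by a constant. Induction gives $e_j\le Ct\tau\le1/t$ for all $j\le t$.

It follows that $\|\hat w_t-z\|$ and $\|H_{\mathcal B_t}(\hat w_t)-H(z)\|$ are at most $\eta/4$. By (8), $\|D\hat\Phi(w)\|\le C$ on this event. Off the event, $\|D\hat\Phi(w)\|\le2^t$ and $|\operatorname{smax}_\beta|\le2$. Together with (1), these bounds give $|F-G|\le\eta$ and $\mathbb E\|p\|^2\le\mathbb E\|D\hat\Phi\|^2\le C$.

**Cost.** We use two published results.

- Let $A$ be an average of $b'$ symmetric matrices of norm at most one. With $\tilde O(b'+b'^{3/4}\sqrt\beta)$ individual products, one can estimate $\lambda_{\max}(A)$ within $1/\beta$. At the same cost, one can apply $(\lambda I-A)^{-1}$ for $\lambda_{\max}(A)+1/\beta\le\lambda=O(1)$. The dependence on the solve accuracy and on the failure probability is polylogarithmic [Agarwal et al., 2017, Theorems 2.4 and 2.5].
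- For every $m$, there is a polynomial $P_m$ of degree $m$ with $|e^{-x}-P_m((1+x/m)^{-1})|\le Cm2^{-m}$ for all $x\ge0$. This is due to Saff, Schönhage and Varga; see Orecchia et al. [2012].

Apply these to $A=H_{\mathcal B_t}(\hat w_t)$, with $b'=\min\{N,b\}$. First find $\hat\lambda\in[\lambda_{\max}(A),\lambda_{\max}(A)+2/\beta]$. The component of $\xi$ along a leading eigenvector shows that
$$\|e^{-\beta(\hat\lambda I-A)/2}\xi\|\ge c\eta/\sqrt n$$
except with probability $\eta$. It suffices to compute this vector within $c\eta^2/\sqrt n$ and normalize it.

The rational approximation does this with $m=O(\log(n/\eta))$ solves at $\lambda=\hat\lambda+2m/\beta$. Since $P_m$ is bounded on $[0,1]$, its coefficients are at most $C^m$. Solves with accuracy polynomial in $\eta/n$ are therefore enough. If a subroutine fails, $\tilde v$ may be any unit vector.

Conditionally on the batches, we obtain $\mathbb E\|\tilde v-v\|\le C\eta$. The bias of (2) is thus at most $C\eta$. All other steps use $O(tb')$ queries. Since $b=\tilde O(\eta^{-2})$ and $\beta=\tilde O(\eta^{-1})$, the stated cost follows. ∎

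### B.3 Proof of Theorem 4.2

Choose
$$r=c\bar\delta,\quad\nu=c\varepsilon r,\quad\eta=c\varepsilon\nu/\sqrt n,\quad T=\lceil C\varepsilon^{-2}\rceil,\quad L=\lceil100/(\varepsilon r)\rceil.$$
Except with probability $L\eta\le1/20$, every return step lands within $\eta$ of $\Phi(w)$. We analyze the process in which a failed return step is replaced by $\Phi(w)$. In this process, every gradient estimate is requested within $3r$ of $\mathcal M$.

Fix a round $l$. Denote its positions by $w_0,\dots,w_T$, its steps by $\Delta_j$, and its estimates by $p_j$. Put
$$\bar p_j=\int_0^1\nabla G^\nu(w_{j-1}+u\Delta_j)\,du.$$
Then $\sum_j\langle\bar p_j,\Delta_j\rangle=G^\nu(w_T)-G^\nu(w_0)$. By Lemma 4.5 and (9), the conditional mean of $p_j$ given the past differs from $\bar p_j$ by at most
$$b_0=C\eta+\sqrt n\,\eta/\nu.$$
Orthogonality of martingale differences gives $\mathbb E\|\sum_j(p_j-\bar p_j)\|\le Tb_0+C\sqrt T$.

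The steps $\Delta_j$ follow projected online gradient descent on the ball of radius $r/T$. Its standard regret inequality is
$$\sum_j\langle p_j,\Delta_j\rangle+\frac rT\Big\|\sum_jp_j\Big\|\le\frac r{2\sqrt T}+\frac r{2T^{3/2}}\sum_j\|p_j\|^2.$$
Take expectations, and use $|G^\nu-G|\le C\nu$ and $|G(a_{l+1})-G(w_T)|\le C\eta$. This yields
$$\mathbb E\Big\|\frac1T\sum_j\bar p_j\Big\|\le\frac{\mathbb E[G(a_l)-G(a_{l+1})]}r+C\Big(\frac\nu r+\frac1{\sqrt T}+b_0\Big).$$
Since $0\le G\le1$, the first term averages over $l$ to at most $1/(Lr)$. Our parameter choices make the average of the right side at most $\varepsilon/20$.

By Markov's inequality, the selected round has $\|\frac1T\sum_j\bar p_j\|\le\varepsilon/2$ with probability at least $0.9$. By Lemma 4.4, this vector is within $Cr<\varepsilon/2$ of $\mathcal D_{Cr}(a_l)\subset\mathcal D_\delta(a_l)$. Allowing for failed return steps, the output is $(\delta,\varepsilon)$-flat with probability at least $0.85$.

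The algorithm uses $O(\bar\delta^{-1}\varepsilon^{-3})$ estimates and return steps, with $\eta=\Theta(\varepsilon^2\bar\delta/\sqrt n)$. Lemma 4.5 gives the stated number of queries. ∎
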